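\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\di}{\mathrm{d}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

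\begin{document}

\title{Asymptotically tight single-letter bounds on Lyapunov exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximal Lyapunov exponent is the growth rate of a product of random matrices. Sutter, Fawzi, and Renner bounded it from above by an optimization over density matrices that contains just one factor of the product. Their bound is not tight in general. We extend it to a sequence of bounds of the same kind, the $k$-th of which uses $k$ copies of the density matrix. This sequence converges to the exponent for all i.i.d.\ matrices with $\E\log^+\|L\|<\infty$. For invertible i.i.d.\ matrices with an exponential moment the error is $O(\frac{\log k}{k})$. The constant depends on the distribution, but no irreducibility, positivity, or spectral gap is needed, and the rate is optimal for this sequence up to the logarithm. We also give a non-asymptotic version for independent matrices and a convex variant. Finally, we show that the same authors' lower bound on the minimal exponent is false, and we replace it by an asymptotically tight one.
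\end{abstract}

\section{Introduction}\label{sec_intro}
Disordered media, linearized dynamical systems, and hidden Markov processes all lead to long products of random matrices, whose growth is measured by the \emph{Lyapunov exponents}. Let $L_1,L_2,\ldots$ be independent random matrices on $\C^{d\times d}$, $d\geq2$, with
\begin{align}\label{eq_reg}
\E\log^+\|L_i\|<\infty\quad\text{for all }i\,,
\end{align}
and put $\Pi_n:=L_1\cdots L_n$. The \emph{non-asymptotic Lyapunov exponents} are
\begin{align}
\gamma_{j,n}:=\frac1n\E\log\sigma_j(\Pi_n)\quad\text{for}\quad1\leq j\leq d\,,
\end{align}
where $\sigma_1\geq\ldots\geq\sigma_d$ are the singular values. If the $L_i$ are i.i.d.\ copies of a matrix $L$, then $\gamma_j:=\lim_{n\to\infty}\gamma_{j,n}$ exists in $[-\infty,\infty)$ by subadditivity.

These numbers are hard to determine. For general, possibly singular, matrices no algorithm approximates $\gamma_1$~\cite{TB97}. For invertible matrices there is an exact formula~\cite{FK83}, but it involves stationary measures, which are rarely known. It is therefore useful to have \emph{single-letter} bounds, in which the expectation runs over one matrix and not over a product. Refining a result of Protasov and Jungers~\cite{PJ13}, Sutter, Fawzi, and Renner~\cite[Theorem~3.1]{SFR} proved such a bound for independent matrices on a semigroup $\cS$. In the i.i.d.\ case it reads
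\begin{align}\label{eq_SFR}
2\gamma_1\leq\sup_{X\in\X_{\cS}}\E\log\tr XLL^\dagger\,,\qquad\X_{\cS}:=\{Y^\dagger Y/\tr Y^\dagger Y:0\neq Y\in\cS\}\,.
\end{align}
The two sides can be far apart. The remedy proposed in~\cite{PJ13,SFR} is to apply~\eqref{eq_SFR} to blocks $\Pi_m$. This gives up the single-letter form, and the number of terms in the expectation generally grows exponentially with $m$.

\paragraph{Result.} We close the gap without forming products. Let $\X$ be the set of all density matrices on $\C^d$. For $k\in\N$ define
\begin{align}\label{eq_Uk}
U_k:=\inf_{P>0}\,\sup_{X\in\X}\,\frac1k\,\E\log\frac{\tr\,(L^\dagger XL)^{\otimes k}P}{\tr X^{\otimes k}P}\,,
\end{align}
where $P$ acts on $(\C^d)^{\otimes k}$. For $k=1$ and $P=\id$ the objective function is that of~\eqref{eq_SFR}. We prove that all i.i.d.\ matrices satisfying~\eqref{eq_reg} obey
\begin{align}
2\gamma_1=\inf_kU_k=\lim_{k\to\infty}U_k\,.
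\end{align}
Suppose in addition that $L$ is invertible and has an \emph{exponential moment}, i.e.,
\begin{align}\label{eq_exp}
\E\|L\|^\tau+\E\|L^{-1}\|^\tau<\infty\quad\text{for some }\tau>0\,.
\end{align}
This covers every finitely supported distribution on $\GL(d,\C)$. Then
\begin{align}\label{eq_rate}
0\leq U_k-2\gamma_1\leq C\,\frac{\log k}{k}\quad\text{for all }k\geq2\,,
\end{align}
where $C$ depends on the distribution. There is a compactly supported distribution with $U_k-2\gamma_1\geq\frac{2\log2}{k}$ for all $k$. The precise statements are Corollary~\ref{cor_iid}, Theorem~\ref{thm_rate}, and Example~\ref{ex_sharp}. Theorem~\ref{thm_main} treats matrices that are independent but not identically distributed, and contains the upper bound of~\cite[Theorem~3.1]{SFR} as a special case.

The second half of~\cite[Theorem~3.1]{SFR} asserts that, on a group, the infimum in place of the supremum in~\eqref{eq_SFR} bounds $2\gamma_d$ from below. Example~\ref{ex_counter} shows that this is false. The infimum over $\X$ is a lower bound on $2\gamma_1$, and Corollary~\ref{cor_min} gives valid, asymptotically tight lower bounds on $\gamma_d$.

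\paragraph{Evaluation of the bounds.} The matrix $P$ enters~\eqref{eq_Uk} only through a polynomial in $X$ with at most $(k+1)^{d^2-1}$ coefficients. Under~\eqref{eq_exp}, accuracy $\eps$ is thus reached with a number of parameters that is polynomial in $1/\eps$, with an exponent that depends on $d$ only. Problem~\eqref{eq_Uk} is not convex. Proposition~\ref{prop_convex} gives a variant based on convex feasibility problems, whose error under~\eqref{eq_exp} is $O(\sqrt{(\log k)/k})$. We make no claim about running times.

\paragraph{Structure.} Section~\ref{sec_prelim} collects the approximation tools. Section~\ref{sec_main} contains the results, their proofs, and a comparison with earlier work. Examples follow in Section~\ref{sec_examples}, and Section~\ref{sec_entropy} records a consequence for relative entropy rates.

\section{Preliminaries}\label{sec_prelim}
\subsection{Notation}
We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Frobenius norm, and set $\Pi_0=\id$. For invertible $g$ let $\ell(g):=\log\max\{\|g\|,\|g^{-1}\|\}$. For $P\geq0$ on $(\C^d)^{\otimes k}$ and $X\geq0$ on $\C^d$ let
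\begin{align}
P[X]:=\tr X^{\otimes k}P\,.
\end{align}
This is a homogeneous polynomial of degree $k$ on the $d^2$-dimensional real space of Hermitian matrices. For $\theta\in(0,1]$ we put
\begin{align}
D_k:=\binom{k+d^2-1}{k}\leq(k+1)^{d^2-1}\qquad\text{and}\qquad\eps_{k,\theta}:=\frac{1-\theta}{\theta}\,\frac{\log D_k}{k}\,.
\end{align}
If $\E\|L_i\|^{2\theta}<\infty$ for all $i$, we define the R\'enyi version of the maximal exponent by
\begin{align}
\gamma^{(\theta)}_{1,n}:=\frac{1}{2n\theta}\log\E\|\Pi_n\|^{2\theta}\,.
\end{align}
It decreases to $\gamma_{1,n}$ as $\theta\downarrow0$. In the i.i.d.\ case, subadditivity gives $\gamma_1^{(\theta)}:=\lim_n\gamma_{1,n}^{(\theta)}=\inf_n\gamma_{1,n}^{(\theta)}$ and $\gamma_1=\inf_n\gamma_{1,n}$. Exchanging the infima over $n$ and $\theta$ shows that $\gamma_1^{(\theta)}$ decreases to $\gamma_1$.

The letters $c,C$ denote positive constants that do not depend on the degree and may change from line to line.

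\subsection{Polynomial approximation of fractional moments}
The next lemma combines two known ideas: passing to tensor powers, as in Barvinok's approximation of norms~\cite{Bar03}, and a change of density in the style of Lewis~\cite{Lew78,SZ01}.

\begin{lemma}\label{lem_frac}
Let $\theta\in(0,1]$. Let $Q\geq0$ be a random matrix with $\E(\tr Q)^\theta<\infty$ that is positive definite with positive probability, and put $N(X):=(\E(\tr XQ)^\theta)^{1/\theta}$. For every $k\in\N$ there is $P>0$ such that
\begin{align}\label{eq_sandwich}
N(X)^k\leq P[X]\leq\ee^{k\eps_{k,\theta}}N(X)^k\quad\text{for all }X\geq0\,.
\end{align}
\end{lemma}
\begin{proof}
The function $N$ is continuous, homogeneous, and positive on $\X$. Hence $\mathbb{K}:=\{X\geq0:N(X)=1\}$ is compact, and it suffices to consider $X\in\mathbb{K}$. Let $R$ be the tensor product of $k$ independent copies of $Q$. Then $\E R[X]^\theta=1$ on $\mathbb{K}$. Put $w:=\max_{X\in\mathbb{K}}R[X]$, which vanishes only if $R=0$.

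The real span of $\{X^{\otimes k}:X\in\mathbb{K}\}$ has dimension $r\leq D_k$. Choose $X_1,\ldots,X_r\in\mathbb{K}$ such that the $X_j^{\otimes k}$ span a parallelepiped of maximal volume. By Cramer's rule, each $X^{\otimes k}$ with $X\in\mathbb{K}$ is a combination of the $X_j^{\otimes k}$ with coefficients in $[-1,1]$. Thus $w\leq\sum_jR[X_j]$, and since $\theta\leq1$ we get $\E w^\theta\leq D_k$.

Let $P':=\E[w^{\theta-1}R]$, where the integrand is zero if $R=0$. For $X\in\mathbb{K}$ we have $R[X]\leq w$, so
\begin{align}
P'[X]\leq\E R[X]^\theta=1\,.
\end{align}
Taking $X$ proportional to $\id$ shows that the expectation defining $P'$ is finite. Moreover $P'>0$, because $R>0$ with positive probability. H\"older's inequality gives
\begin{align}
1=\E\big[(w^{\theta-1}R[X])^\theta\,(w^\theta)^{1-\theta}\big]\leq P'[X]^\theta D_k^{1-\theta}\,.
\end{align}
Hence $P=D_k^{(1-\theta)/\theta}P'$ satisfies~\eqref{eq_sandwich}.
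\end{proof}

\subsection{Potentials and sums of squares}
For a finite-dimensional Hilbert space $S$, let $S^d$ be the space of linear maps $\C^d\to S$ with the norm $\|\cdot\|_2$. A \emph{potential} is a plurisubharmonic function $\chi:S^d\to[-\infty,\infty)$ that is finite and H\"older continuous on the unit sphere and satisfies
\begin{align}
\chi(zYU)=\chi(Y)+\log|z|\quad\text{for all }z\in\C\text{ and all unitaries }U\text{ on }\C^d\,.
\end{align}
In particular $\chi-\log\|\cdot\|_2$ is bounded on $S^d\setminus\{0\}$. A \emph{sum of squares of degree $j$} is a finite sum $\sum_i|q_i|^2$, where the $q_i$ are holomorphic homogeneous polynomials of degree $j$.

We use the following extension theorem. It is stated in~\cite{OT87} for hyperplane sections of bounded pseudoconvex domains, and the version for lines follows by iteration.

\begin{theorem}[Ohsawa--Takegoshi~\cite{OT87}]\label{thm_OT}
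Let $B\subset\C^p$ be the open ball of radius $2$ around $0$, let $\varphi$ be plurisubharmonic on $B$, and let $\Lambda$ be a complex line through $0$. Every holomorphic $f$ on $B\cap\Lambda$ with $\int_{B\cap\Lambda}|f|^2\ee^{-\varphi}<\infty$ has a holomorphic extension $F$ to $B$ with $\int_B|F|^2\ee^{-\varphi}\leq C_p\int_{B\cap\Lambda}|f|^2\ee^{-\varphi}$, where $C_p$ depends only on $p$.
\end{theorem}

The next lemma is a homogeneous form of Demailly's approximation by Bergman kernels~\cite{Dem92}.

\begin{lemma}\label{lem_bergman}
Let $\chi$ be a potential. For every integer $j\geq0$ there is a sum of squares $H_j$ of degree $j$ with $|\frac12\log H_j(Y)-j\chi(Y)|\leq C\log(j+2)$ for all $Y\neq0$.
\end{lemma}
\begin{proof}
Take $H_0=1$ and let $j\geq1$. Equip the homogeneous polynomials of degree $j$ on $S^d\cong\C^p$ with the norm $\|q\|_j^2:=\int_B|q|^2\ee^{-2j\chi}$. For an orthonormal basis $(q_i)$ put
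\begin{align}
H_j(Y):=\sum_i|q_i(Y)|^2=\max_{q\neq0}\frac{|q(Y)|^2}{\|q\|_j^2}\,.
\end{align}
By homogeneity we may assume $\|Y\|_2=1$.

Apply Theorem~\ref{thm_OT} to $\varphi=2j\chi$ and $f(zY)=z^j$. The integral over the line equals $4\pi\ee^{-2j\chi(Y)}$. Let $q=\frac{1}{2\pi}\int_0^{2\pi}\ee^{-\mathrm{i}jt}F(\ee^{\mathrm{i}t}\,\cdot\,)\,\di t$ be the part of degree $j$ of the extension. Then $q(Y)=1$. The weight is invariant under multiplication by phases, so $\|q\|_j^2\leq4\pi C_p\ee^{-2j\chi(Y)}$. Hence $H_j(Y)\geq c\,\ee^{2j\chi(Y)}$.

For the converse let $\alpha\leq1$ be a H\"older exponent of $\chi$ and $r=\frac12j^{-1/\alpha}$. On the ball of radius $r$ around $Y$ we have $j\chi\leq j\chi(Y)+C$. The mean value inequality on this ball gives $|q(Y)|^2\leq Cr^{-2p}\ee^{2j\chi(Y)}\|q\|_j^2$ for every $q$. Hence $H_j(Y)\leq Cj^{2p/\alpha}\ee^{2j\chi(Y)}$.
\end{proof}

\begin{lemma}\label{lem_twirl}
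Let $H$ be a sum of squares of degree $k$ on $\C^{d\times d}$. There is $P\geq0$ with $\int H(YU)\,\di U=P[YY^\dagger]$ for all $Y$, where $\di U$ is the Haar measure on the unitary group.
\end{lemma}
\begin{proof}
It suffices to treat $H=|q|^2$. Write $q(Y)=\tr TY^{\otimes k}$, where $T$ commutes with the permutations of the tensor factors. By Schur--Weyl duality, $M:=TY^{\otimes k}=\bigoplus_\lambda M_\lambda\otimes\id_{m_\lambda}$ and $U^{\otimes k}=\bigoplus_\lambda U_\lambda\otimes\id_{m_\lambda}$, where the $U_\lambda$ are inequivalent irreducible representations of dimension $d_\lambda$. Schur's orthogonality relations give
\begin{align}
\int|q(YU)|^2\,\di U=\sum_\lambda\frac{m_\lambda^2}{d_\lambda}\tr M_\lambda M_\lambda^\dagger=\tr WMM^\dagger\quad\text{for}\quad W:=\bigoplus_\lambda\frac{m_\lambda}{d_\lambda}\,\id\,.
\end{align}
So we can take $P=T^\dagger WT$.
\end{proof}

\subsection{Invariant potentials}
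A semigroup $\Gamma\leq\GL(V)$ is \emph{irreducible} if it preserves no subspace other than $0$ and $V$. It is \emph{strongly irreducible} if no other subspace has a finite orbit. In the strongly irreducible case there is a potential whose mean increment is exactly the maximal exponent. In the irreducible case we use finitely many potentials, which are permuted by the matrices.

\begin{lemma}\label{lem_potentials}
Let $\dim V\leq d$. Let $A$ be a random element of $\GL(V)$ with an exponential moment and maximal Lyapunov exponent $\lambda$, whose support generates an irreducible semigroup $\Gamma$. There exist a finite set $I$ on which $\Gamma$ acts by permutations, linear maps $\pi_a:V\to S_a$ with $\bigcap_{a\in I}\ker\pi_a=0$, and potentials $\chi_a$ on $S_a^d$ with the following property. For all $Y\in V^d$ and $a\in I$, the functions $t_a(Y):=\chi_a(\pi_aY)$ satisfy
\begin{align}\label{eq_increments}
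t_{Aa}(AY)=t_a(Y)+\xi_a\,,\qquad\E\,\xi_a=\lambda\,,\qquad|\xi_a|\leq\ell(A)+C\,,
\end{align}
where the random variable $\xi_a$ depends on $Y$ but $C$ does not.
\end{lemma}

The proof, given in Appendix~\ref{app_potentials}, rests on Guivarc'h's regularity theorem for stationary measures.

\section{Main results and proofs}\label{sec_main}
We begin with the non-asymptotic bounds and an estimate of how tight the upper bound can be made.

\begin{theorem}\label{thm_main}
Let $n,k\in\N$ and let $L_1,\ldots,L_n$ be independent random matrices on a semigroup $\{0\}\neq\cS\leq\C^{d\times d}$ that satisfy~\eqref{eq_reg}. For $P_1,\ldots,P_{n-1}>0$ on $(\C^d)^{\otimes k}$ and $P_n=\id$ put
\begin{align}\label{eq_main}
\overline{u}:=\frac{1}{nk}\E\log P_1[L_1^\dagger L_1]+\frac{1}{nk}\sum_{i=2}^n\sup_{X\in\X_{\cS}}\E\log\frac{P_i[L_i^\dagger XL_i]}{P_{i-1}[X]}\,,
\end{align}
and define $\underline{u}$ in the same way with infima. Then
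\begin{align}\label{eq_twosided}
\underline{u}-\frac{\log d}{n}\leq2\gamma_{1,n}\leq\overline{u}\,.
\end{align}
If $\theta\in(0,1]$ and $\E\|L_i\|^{2\theta}<\infty$ for all $i$, we further have
\begin{align}\label{eq_converse}
\inf_{P_1,\ldots,P_{n-1}}\overline{u}\leq2\gamma^{(\theta)}_{1,n}+\frac{\log d}{n}+\eps_{k,\theta}\,.
\end{align}
\end{theorem}

The proof is given in Section~\ref{sec_pfMain}. The upper bound of~\cite[Theorem~3.1]{SFR} is the case $k=1$, $P_i=\id$. The term $\eps_{k,\theta}$ depends neither on $n$ nor on the distributions.

For i.i.d.\ copies of $L$ we write
\begin{align}
g_P(X):=\frac1k\E\log\frac{P[L^\dagger XL]}{P[X]}\qquad\text{and}\qquad B_m:=\frac1m\sup_{X\in\X}\E\log\tr X\Pi_m\Pi_m^\dagger\,.
\end{align}
Thus $U_k=\inf_{P>0}\sup_{\X}g_P$, and $B_m$ is the bound of~\cite{PJ13,SFR} for blocks of length $m$.

\begin{corollary}\label{cor_iid}
Let $(L_i)_{i\in\N}$ be i.i.d.\ random matrices on $\C^{d\times d}$ that satisfy~\eqref{eq_reg}. Then $\inf_{\X}g_P\leq2\gamma_1\leq\sup_{\X}g_P$ for all $k$ and all $P>0$, and
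\begin{align}\label{eq_exact}
2\gamma_1=\inf_kU_k=\lim_{k\to\infty}U_k\,.
\end{align}
If $L$ is invertible with $\|L\|\|L^{-1}\|\leq\kappa$ almost surely, then for all $k,m\in\N$
\begin{align}\label{eq_blocks}
U_k\leq B_m+\sqrt{\frac{2m\log D_k}{k}}\,\log\kappa\,.
\end{align}
\end{corollary}

The proof is given in Section~\ref{sec_pfCor}. By~\eqref{eq_blocks}, for fixed $d$ and $\kappa$, a degree of order $m\log m$ matches blocks of length $m$ up to any prescribed error. The next theorem gives the rate of convergence.

\begin{theorem}\label{thm_rate}
Let $(L_i)_{i\in\N}$ be i.i.d.\ random matrices on $\GL(d,\C)$ that satisfy~\eqref{eq_exp}. There is a constant $C$, depending on the distribution, such that for all $k\geq2$
\begin{align}\label{eq_rateThm}
2\gamma_1\leq U_k\leq2\gamma_1+C\,\frac{\log k}{k}\,.
\end{align}
If the support generates an irreducible semigroup, then for every $k\geq2$ there is $P>0$ with
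\begin{align}\label{eq_flat}
\sup_{X\in\X}|g_P(X)-2\gamma_1|\leq C\,\frac{\log k}{k}\,.
\end{align}
\end{theorem}

The proof is given in Section~\ref{sec_pfRate}. In the irreducible case one matrix $P$ thus encloses $\gamma_1$ from both sides. The minimal exponent is handled by inversion.

\begin{corollary}\label{cor_min}
Let $(L_i)_{i\in\N}$ be i.i.d.\ random matrices on $\GL(d,\C)$ with $\E\,\ell(L)<\infty$, and let $U_k^-$ be the quantity~\eqref{eq_Uk} for $(L^\dagger)^{-1}$. Then $2\gamma_d=\sup_k(-U_k^-)$. Under~\eqref{eq_exp} we have $0\leq2\gamma_d+U_k^-\leq C\frac{\log k}{k}$ for all $k\geq2$.
\end{corollary}
\begin{proof}
We have $\sigma_d(\Pi_n)^{-1}=\|(L_1^\dagger)^{-1}\cdots(L_n^\dagger)^{-1}\|$. So $-\gamma_d$ is the maximal exponent of $(L^\dagger)^{-1}$, and Corollary~\ref{cor_iid} and Theorem~\ref{thm_rate} apply.
\end{proof}

In the same way, the results apply to $\gamma_1+\ldots+\gamma_j$, which is the maximal exponent of the antisymmetric power $\wedge^jL$.

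\begin{remark}[Rank-one optimizers]
The bound $2\gamma_1\leq\sup g_P$ remains true if the supremum is restricted to $X$ of rank one. To see this, run the recursion of Section~\ref{sec_pfMain} with all $P_i=P$, starting from $M_0=vv^\dagger$ for an independent, uniformly distributed unit vector $v$. All $M_i$ then have rank at most one, and $\E\log\|Gv\|\geq\log\|G\|+\E\log|v_1|$ for every fixed matrix $G$. For $k=1$ and $P=\id$ this gives the upper bound of~\cite[Corollary~3.4]{SFR} without assuming invertibility or compact support.
\end{remark}

We next describe a convex variant. Let $\theta\in(0,1]$ with $\E\|L\|^{2\theta}<\infty$. For $v\in\R$ consider the problem of finding $P\geq0$ with $\tr P=1$ and
\begin{align}\label{eq_feas}
\ee^{kv}P[X]\leq\Big(\E\,P[L^\dagger XL]^{\theta/k}\Big)^{k/\theta}\quad\text{for all }X\in\X\,.
\end{align}
Let $V_{k,\theta}$ be the supremum of all $v$ for which this problem is feasible.

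\begin{proposition}\label{prop_convex}
Let $(L_i)_{i\in\N}$ be i.i.d.\ random matrices on $\C^{d\times d}$ with $\E\|L\|^{2\theta}<\infty$. Problem~\eqref{eq_feas} is convex. If it is infeasible, then it is already infeasible for some set of at most $D_k$ matrices $X$. Moreover,
\begin{align}\label{eq_convex}
2\gamma_1\leq2\gamma_1^{(\theta)}\leq V_{k,\theta}+\eps_{k,\theta}\leq2\gamma_1^{(\theta)}+\eps_{k,\theta}\,.
\end{align}
For $\theta_k=\sqrt{(\log k)/k}$ the upper bounds $V_{k,\theta_k}+\eps_{k,\theta_k}$ converge to $2\gamma_1$. Under~\eqref{eq_exp} their error is $O(\theta_k)$.
\end{proposition}

The proof is given in Section~\ref{sec_pfConvex}.

\subsection{Proof of Theorem~\ref{thm_main}}\label{sec_pfMain}
For~\eqref{eq_twosided} we telescope as in~\cite{PJ13,SFR}. Let $M_i:=\Pi_i^\dagger\Pi_i=L_i^\dagger M_{i-1}L_i$ and $a_i:=\E\log P_i[M_i]\in[-\infty,\infty)$. Let $g_i(X)$ be the expectation in the $i$-th summand of~\eqref{eq_main}. It is bounded from above by~\eqref{eq_reg}. If $M_{i-1}\neq0$, then $X=M_{i-1}/\tr M_{i-1}$ lies in $\X_{\cS}$, and independence gives
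\begin{align}
\E\big[\log P_i[M_i]\,\big|\,L_1,\ldots,L_{i-1}\big]=\log P_{i-1}[M_{i-1}]+g_i(X)\,.
\end{align}
If $M_{i-1}=0$ with positive probability, then $a_{i-1}=a_i=-\infty$. In either case
\begin{align}
a_{i-1}+\inf_{\X_{\cS}}g_i\leq a_i\leq a_{i-1}+\sup_{\X_{\cS}}g_i\,.
\end{align}
Hence $\underline u\leq a_n/(nk)\leq\overline u$. Since $a_n=k\,\E\log\|\Pi_n\|_2^2$ and $\|\Pi_n\|^2\leq\|\Pi_n\|_2^2\leq d\|\Pi_n\|^2$, this proves~\eqref{eq_twosided}.

For~\eqref{eq_converse} fix $\delta>0$. Define $Q_n:=\id$ and $Q_{i-1}:=L_iQ_iL_i^\dagger+\delta\,\id$, and put $N_i(X):=(\E(\tr XQ_i)^\theta)^{1/\theta}$. As $Q_i$ is independent of $L_i$, we have
\begin{align}
\E\,N_i(L_i^\dagger XL_i)^\theta\leq N_{i-1}(X)^\theta\,.
\end{align}
For $1\leq i<n$ let $P_i$ be the matrix that Lemma~\ref{lem_frac} assigns to $N_i$. The pair $P_n=\id$, $N_n=\tr$ satisfies~\eqref{eq_sandwich} as well. Jensen's inequality gives, for $1\leq i\leq n$ and $X\geq0$,
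\begin{align}
\E\log P_i[L_i^\dagger XL_i]\leq k\eps_{k,\theta}+\frac k\theta\log\E\,N_i(L_i^\dagger XL_i)^\theta\leq k\eps_{k,\theta}+k\log N_{i-1}(X)\,.
\end{align}
For $i\geq2$ we use $N_{i-1}(X)^k\leq P_{i-1}[X]$, and for $i=1$ we take $X=\id$. This yields $\overline u\leq\eps_{k,\theta}+\frac1n\log N_0(\id)$. As $\delta\downarrow0$, dominated convergence gives $N_0(\id)^\theta\to\E\|\Pi_n\|_2^{2\theta}\leq d^\theta\,\E\|\Pi_n\|^{2\theta}$, which proves~\eqref{eq_converse}. \qed

\subsection{Proof of Corollary~\ref{cor_iid}}\label{sec_pfCor}
Apply~\eqref{eq_twosided} with $\cS=\C^{d\times d}$ and $P_1=\ldots=P_{n-1}=P$. The first and the last term of~\eqref{eq_main} are at most $C/n$. Their counterparts in $\underline u$ are at least $-C/n$, unless $\inf g_P=-\infty$. Letting $n\to\infty$ gives the first claim, and hence $2\gamma_1\leq U_k$.

Dividing $L$ by a positive function $s(L)$ with integrable logarithm lowers each of $2\gamma_1$, $U_k$, and $B_m$ by $2\,\E\log s(L)$. Taking $s=\max\{1,\|L\|\}$, we may assume $\|L\|\leq1$.

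Fix $m\in\N$, $\theta\in(0,1]$, and $\rho>0$ with $\rho^{m\theta}\geq\sup_{X\in\X}\E(\tr X\Pi_m\Pi_m^\dagger)^\theta$. Define
\begin{align}
N(X)^\theta:=\frac1m\sum_{j=0}^{m-1}\rho^{-j\theta}\,\E(\tr X\Pi_j\Pi_j^\dagger)^\theta\,.
\end{align}
Lemma~\ref{lem_frac} applies to $N$, with $Q=\rho^{-J}\Pi_J\Pi_J^\dagger$ for a uniformly random index $J$. By the choice of $\rho$, the term with $j=m$ would be at most the term with $j=0$. Shifting the index therefore gives $\E\,N(L^\dagger XL)^\theta\leq\rho^\theta N(X)^\theta$. By Jensen's inequality the matrix $P$ from the lemma satisfies $g_P\leq\log\rho+\eps_{k,\theta}$. Thus
\begin{align}\label{eq_key}
U_k\leq\frac{1}{m\theta}\sup_{X\in\X}\log\E(\tr X\Pi_m\Pi_m^\dagger)^\theta+\eps_{k,\theta}\leq2\gamma_{1,m}^{(\theta)}+\eps_{k,\theta}\,.
\end{align}
Letting $k\to\infty$, then $\theta\downarrow0$, and then $m\to\infty$ proves~\eqref{eq_exact}.

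It remains to prove~\eqref{eq_blocks}. If $\E\log\|L\|=-\infty$, then $U_k=-\infty$. Otherwise we rescale so that $\|L\|=1$. Then $\log\tr X\Pi_m\Pi_m^\dagger$ takes values in $[-2m\log\kappa,0]$. Hoeffding's lemma and~\eqref{eq_key} give
\begin{align}
U_k\leq B_m+\theta a+\frac{1-\theta}{\theta}\,b\quad\text{with}\quad a=\frac m2\log^2\kappa\,,\quad b=\frac{\log D_k}{k}\,.
\end{align}
Choose $\theta=\sqrt{b/a}$ if $b<a$, and $\theta=1$ otherwise. In both cases the error is at most $2\sqrt{ab}$. \qed

\subsection{Proof of Theorem~\ref{thm_rate}}\label{sec_pfRate}
We have to merge the functions $t_a$ of Lemma~\ref{lem_potentials} into one polynomial. The obvious candidate $k\max_at_a$ can gain an amount of order $k$ per step when two of the $t_a$ are close. We avoid this by distributing the degree $k$ among the indices and penalizing uneven distributions.

\begin{lemma}\label{lem_glue}
Let $I$ be a finite set. For $t\in[-\infty,\infty)^I$ with at least one finite entry put
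\begin{align}
\Phi(t):=\max\Big\{\sum_{a\in I}(\beta_at_a-\beta_a^2):\beta\in\{0,\ldots,k\}^I,\ \sum_{a\in I}\beta_a=k\Big\}\,,
\end{align}
where $0\cdot(-\infty)=0$. If $\beta$ is a maximizer for $t$, then for all $\xi\in\R^I$
\begin{align}
0\leq\Phi(t+\xi)-\Phi(t)-\sum_{a}\beta_a\xi_a\leq|I|\,\|\xi\|_\infty(1+\|\xi\|_\infty)\,.
\end{align}
\end{lemma}
\begin{proof}
The lower bound follows by inserting $\beta$ into $\Phi(t+\xi)$. Let $\beta'$ be a maximizer for $t+\xi$ and put $\delta:=\beta'-\beta$. Inserting $\beta'$ into $\Phi(t)$ shows that the middle expression is at most $\sum_a\delta_a\xi_a$. So it suffices to prove $\|\delta\|_\infty\leq1+\|\xi\|_\infty$.

Suppose $\delta\neq0$. Let $\delta_a\leq-1$ be its smallest and $\delta_b\geq1$ its largest entry. Then $\beta_a\geq1$ and $\beta'_b\geq1$, so $t_a$ and $t_b$ are finite. Moving one unit from $a$ to $b$ cannot improve $\beta$, and moving one from $b$ to $a$ cannot improve $\beta'$. This means
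\begin{align}
t_b-t_a\leq2(\beta_b-\beta_a+1)\qquad\text{and}\qquad t_a+\xi_a-t_b-\xi_b\leq2(\beta'_a-\beta'_b+1)\,.
\end{align}
Adding these gives $\delta_b-\delta_a\leq2+\|\xi\|_\infty$. Since $\delta_b-\delta_a\geq\|\delta\|_\infty+1$, the claim follows.
\end{proof}

Put $A:=L^\dagger$. It has the same maximal exponent as $L$, and its support generates an irreducible semigroup if and only if that of $L$ does. If $X=YY^\dagger$, then $L^\dagger XL=(AY)(AY)^\dagger$.

\emph{Block diagonal matrices.} Assume first that $A$ is block diagonal with irreducible blocks. Apply Lemma~\ref{lem_potentials} to each block. Let $I$ be the disjoint union of the index sets, and compose each $\pi_a$ with the projection onto its block. Then~\eqref{eq_increments} holds for all $Y\in\C^{d\times d}$, with $\E\,\xi_a=\lambda_a$, the maximal exponent of the block to which $a$ belongs.

Let $F(Y):=\Phi((t_a(Y))_{a\in I})$. This is finite for $Y\neq0$, because the $\pi_a$ have no common kernel. As $\Phi$ is symmetric and $A$ permutes $I$, we have $F(AY)=\Phi(t(Y)+\xi)$. A maximizer $\beta$ for $t(Y)$ does not depend on $A$, and $\E\,\ell(A)^2<\infty$. Lemma~\ref{lem_glue} therefore gives
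\begin{align}\label{eq_drift}
0\leq\E F(AY)-F(Y)-\sum_a\beta_a\lambda_a\leq C\,,
\end{align}
uniformly in $Y\neq0$ and $k$.

Let $H_{a,j}$ be the sums of squares that Lemma~\ref{lem_bergman} assigns to $\chi_a$, and define
\begin{align}
H(Y):=\sum_{\beta}\,\prod_{a\in I}\ee^{-2\beta_a^2}H_{a,\beta_a}(\pi_aY)\,,
\end{align}
where $\beta$ runs over the set in Lemma~\ref{lem_glue}. This is a sum of squares of degree $k$. Each summand equals $\exp(2\sum_a(\beta_at_a(Y)-\beta_a^2))$ up to a factor in $[k^{-C},k^C]$, and there are at most $(k+1)^{|I|}$ summands. Hence $|\frac12\log H-F|\leq C\log k$.

Since $F(YU)=F(Y)$ for unitary $U$, this estimate survives averaging over $U$. Lemma~\ref{lem_twirl} thus gives $P\geq0$ with
\begin{align}\label{eq_PF}
\big|\tfrac12\log P[YY^\dagger]-F(Y)\big|\leq C\log k\quad\text{for all }Y\neq0\,.
\end{align}
Adding $(\min_{X\in\X}P[X])\,\id$ to $P$ makes it positive definite and changes $P[X]$ by at most a factor of $2$. So we may assume $P>0$. Combining~\eqref{eq_drift} and~\eqref{eq_PF} gives, for all $X\in\X$,
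\begin{align}\label{eq_diagCase}
2\min_a\lambda_a-C\,\frac{\log k}{k}\leq g_P(X)\leq2\max_a\lambda_a+C\,\frac{\log k}{k}\,.
\end{align}
If there is only one block, this is~\eqref{eq_flat}.

\emph{General matrices.} Choose an orthonormal basis adapted to a maximal chain of subspaces that are invariant under the support of $A$. Then $A=(A_{ij})$ is block upper triangular with irreducible diagonal blocks. Each diagonal block has an exponential moment, and its maximal exponent is at most $\gamma_1$.

For $s\in[0,1]$ let $A^{(s)}$ be the block upper triangular matrix with blocks $s^{j-i}A_{ij}$. Then $A^{(0)}$ is block diagonal, and $\ell(A^{(s)})\leq\ell(A)+C$. For $s>0$ we have $A^{(s)}=TAT^{-1}$ with a deterministic matrix $T$. Such a conjugation does not change $U_k$. Indeed, $g_P$ is homogeneous of degree zero in $X$, and $P[TXT^\dagger]=P'[X]$ for $P'=(T^\dagger)^{\otimes k}PT^{\otimes k}$.

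Fix $k$ and let $P$ satisfy~\eqref{eq_diagCase} for $A^{(0)}$. The random variable
\begin{align}
\sup_{X\in\X}\big|\log P[A^{(s)}XA^{(s)\dagger}]-\log P[A^{(0)}XA^{(0)\dagger}]\big|
\end{align}
tends to zero as $s\downarrow0$. It is bounded by a multiple of $1+\ell(A)$ that does not depend on $s$. Dominated convergence now gives $U_k\leq2\gamma_1+C\frac{\log k}{k}$. The lower bound in~\eqref{eq_rateThm} is part of Corollary~\ref{cor_iid}. \qed

\subsection{Proof of Proposition~\ref{prop_convex}}\label{sec_pfConvex}
The right-hand side of~\eqref{eq_feas} is continuous in $P$. It is concave by the reverse Minkowski inequality, as $\theta/k\leq1$. The polynomials $P[\cdot]$ with $P\geq0$ and $\tr P=P[\id]=1$ form a compact convex set of dimension at most $D_k-1$. The claim about $D_k$ matrices is therefore Helly's theorem.

Suppose that $P$ is feasible for $v$. Iterating~\eqref{eq_feas} from $X=\id$ gives
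\begin{align}
\ee^{nv\theta}\leq\E\,P[\Pi_n^\dagger\Pi_n]^{\theta/k}\leq\E\|\Pi_n\|^{2\theta}\,.
\end{align}
Hence $V_{k,\theta}\leq2\gamma_1^{(\theta)}$.

For the middle inequality in~\eqref{eq_convex} we may assume $\rho_0:=\exp(2\gamma_1^{(\theta)})>0$. For $\rho>\rho_0$ put
\begin{align}
N_\rho(X)^\theta:=\sum_{j\geq0}\rho^{-j\theta}\,\E(\tr X\Pi_j\Pi_j^\dagger)^\theta<\infty\,.
\end{align}
This has the form required in Lemma~\ref{lem_frac}: choose the index $j$ with probability $2^{-j-1}$ and rescale the matrix accordingly. Let $P_\rho$ be the resulting matrix. For $X\in\X$ we have $\E\,N_\rho(L^\dagger XL)^\theta=\rho^\theta(N_\rho(X)^\theta-1)$, and so
\begin{align}\label{eq_almost}
\E\,P_\rho[L^\dagger XL]^{\theta/k}\geq\rho^\theta\big(\ee^{-\theta\eps_{k,\theta}}P_\rho[X]^{\theta/k}-1\big)\,.
\end{align}
Since $\E\|\Pi_j\|^{2\theta}\geq\rho_0^{j\theta}$ for all $j$, we have $\tr P_\rho\geq N_\rho(\id)^k\to\infty$ as $\rho\downarrow\rho_0$. Divide~\eqref{eq_almost} by $(\tr P_\rho)^{\theta/k}$. It follows that every limit point of $P_\rho/\tr P_\rho$ is feasible for $v=\log\rho_0-\eps_{k,\theta}$. This proves~\eqref{eq_convex}. Convergence follows from $\gamma_1^{(\theta)}\downarrow\gamma_1$ and $\eps_{k,\theta_k}=O(\theta_k)$.

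It remains to show that~\eqref{eq_exp} implies $\gamma_1^{(\theta)}\leq\gamma_1+C\theta$ for small $\theta$. We use the notation of Section~\ref{sec_pfRate}. The function $f(Y):=\sum_a\ee^{2\theta t_a(Y)}$ is comparable to $\|Y\|^{2\theta}$. By~\eqref{eq_increments} and~\eqref{eq_exp}, we have $\E\,\ee^{2\theta\xi_a}\leq1+2\theta\lambda_a+C\theta^2$. Hence $\E f(A^{(0)}Y)\leq\ee^{2\theta\gamma_1+C\theta^2}f(Y)$, and iterating gives $\gamma_1^{(\theta)}(A^{(0)})\leq\gamma_1+C\theta$. For $s>0$ we have $\gamma_1^{(\theta)}(A)=\gamma_1^{(\theta)}(A^{(s)})\leq\gamma_{1,n}^{(\theta)}(A^{(s)})$. Letting $s\downarrow0$ and then $n\to\infty$ completes the proof. \qed

\subsection{Comparison with existing results}
The closest earlier works are~\cite{SFR} and~\cite{PJ13}. Protasov and Jungers observed that any positive homogeneous function on an invariant cone gives upper and lower bounds on $\gamma_1$. The validity of our bounds is an instance of this principle. Our contribution is to show that polynomials of controlled degree make them nearly tight.

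\begin{enumerate}
\item In~\cite{PJ13} accuracy is gained through blocks. The error is $O(1/m)$ if an exactly invariant function exists, for example for finitely many nonnegative matrices that have a positive product and no zero rows or columns. In general it can be of order $m^{-1/2}$, see Example~\ref{ex_sharp}. If $L$ takes $r$ values, the block bound averages over up to $r^m$ products. The hierarchies of Della Rossa and Jungers~\cite{DJ22} gain accuracy by expanding the graph that generates the switching sequence. In contrast, $U_k$ averages over $r$ matrices at every level, and~\eqref{eq_rateThm} needs no assumption on the structure of the semigroup.
\item For the joint spectral radius, which is the worst-case growth rate, tensor powers and sums of squares give an error $O(\frac{\log k}{k})$~\cite{BN05,PaJ08}. This rate can be obtained by approximating a norm by a polynomial. Theorem~\ref{thm_rate} is a counterpart for the typical growth rate. Here the functions to be approximated need not be convex, and several of them have to be merged.
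\item For positive or dominated matrices, transfer operator methods approximate $\gamma_1$ or $\gamma_1^{(\theta)}$ much faster than our bounds do~\cite{Pol10,JM19,Mor19}. They rely on uniform contraction, which we do not assume.
\end{enumerate}

We do not know whether the logarithm in~\eqref{eq_rateThm} can be removed, or whether $C$ can be bounded in terms of $d$ and the condition numbers of the matrices alone.

\section{Examples}\label{sec_examples}
\subsection{The commutative case}
The quantity $U_k$ makes no use of known structure. Its rate of convergence is already limited by diagonal matrices.

\begin{example}[The error can be of order $1/k$]\label{ex_sharp}
Let $G$ be uniformly distributed on the circle of radius $2\pi$ around $0\in\C$, and let $L^\dagger=\diag(1,\ee^G)$. Then $\gamma_1=\max\{0,\E\,\mathrm{Re}\,G\}=0$. We claim that $U_k\geq\frac{2\log2}{k}$ for all $k$.

Fix $P>0$. Put $v_z=(1,z)^{\mathrm T}$ and consider the polynomial
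\begin{align}
p_z(\zeta):=\frac{(v_z^{\otimes k})^\dagger P\,v_{\zeta z}^{\otimes k}}{(v_z^{\otimes k})^\dagger P\,v_z^{\otimes k}}\,.
\end{align}
We have $p_z(1)=1$ and $p_0\equiv1$, and $p_z(\zeta)\to\zeta^k$ coefficientwise as $z\to+\infty$. So the number of zeros in the unit disc changes from $0$ to $k$. Hence for some $z>0$ there is a zero $\ee^{\mathrm i\vartheta}$ with $0<|\vartheta|\leq\pi$. Take $X=v_zv_z^\dagger/\|v_z\|^2$. The Cauchy--Schwarz inequality and Jensen's formula for the entire function $u\mapsto p_z(\ee^u)$ give
\begin{align}
k\,g_P(X)\geq\E\log|p_z(\ee^G)|^2\geq2\log\frac{2\pi}{|\vartheta|}\geq2\log2\,.
\end{align}
For comparison, $X=\id/2$ shows that $B_m\geq\frac1m(\E|\sum_{i=1}^m\mathrm{Re}\,G_i|-\log2)$, which is of order $m^{-1/2}$.
\end{example}

\subsection{Transfer matrices}
\begin{example}[Two copies halve the bound]\label{ex_transfer}
As in~\cite[Section~4.2]{SFR}, let $L=\left(\begin{smallmatrix}\omega&-1\\1&0\end{smallmatrix}\right)$ with a uniformly random sign $\omega$. Here~\eqref{eq_SFR} gives $\gamma_1\leq\frac14\log4\approx0.347$. We take $k=2$ and
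\begin{align}
P=\diag(2,2,2,1)-\frac34\begin{pmatrix}0&1\\1&0\end{pmatrix}^{\otimes2}>0\,.
\end{align}
Write $a=X_{11}$, $b=\mathrm{Re}\,X_{12}$, $c=X_{22}$, and $p=2a^2+4ac+c^2$. Then $P[X]=p-3b^2$. The map $X\mapsto L^\dagger XL$ sends $(a,b,c)$ to $(a+c+2\omega b,\,-b-\omega a,\,a)$. So $P[L^\dagger XL]$ takes the two values $p_\pm=2p+5b^2\pm2b(5a+4c)$, and
\begin{align}
4P[X]^2-p_+p_-=4b^2(3a^2-4ac+5c^2)+11b^4\geq0\,.
\end{align}
Hence $g_P\leq\frac12\log2$, and Corollary~\ref{cor_iid} gives $\gamma_1\leq\frac14\log2\approx0.173$. The true value is the growth rate of random Fibonacci sequences, $\gamma_1\approx0.124$~\cite{Vis00}.
\end{example}

\subsection{The minimal exponent}
\begin{example}[The lower bound of~\cite{SFR} fails]\label{ex_counter}
For i.i.d.\ matrices on a group $\mathcal G$, the second half of~\cite[Theorem~3.1]{SFR} would imply
\begin{align}\label{eq_false}
2\gamma_d\geq\inf_{X\in\X_{\mathcal G}}\E\log\tr XLL^\dagger\,.
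\end{align}
Let $\mathcal G=\GL(2,\C)$ and $L=U\diag(5,1)U^\dagger$ for a Haar random unitary $U$, as in~\cite[Section~4.3]{SFR}. If $X$ has rank one, then $\tr XLL^\dagger$ is uniformly distributed on $[1,25]$. By concavity in $X$, the right-hand side of~\eqref{eq_false} is therefore at least $\frac{25}{24}\log25-1>2.35$. On the other hand, $2\gamma_2\leq\gamma_1+\gamma_2=\E\log|\det L|=\log5<1.61$.

The proof in~\cite{SFR} uses a minimizer that depends on the whole product $\Pi_n$. The resulting matrix $X$ in step $i$ is thus not independent of $L_i$. The estimate $\gamma_1\leq0.06$ derived there for Example~\ref{ex_transfer} relies on~\eqref{eq_false} and fails as well. The upper bound~\eqref{eq_SFR} is not affected.
\end{example}

\section{Connection to relative entropy}\label{sec_entropy}
In~\cite[Section~5.1]{SFR} the bound~\eqref{eq_SFR} is read as an accumulation inequality for the relative entropy. In the following setting our result gives an identity. Let $K_1,\ldots,K_r$ satisfy $\sum_yK_yK_y^\dagger=\id$. Repeatedly measuring a system that starts in the maximally mixed state, with Kraus operators $K_y^\dagger$, produces outcomes with distribution $q_n(y_1,\ldots,y_n)=\frac1d\|K_{y_1}\cdots K_{y_n}\|_2^2$. Let $p$ be a distribution on $\{1,\ldots,r\}$ with Shannon entropy $H(p)$, and let $L=K_y$ with probability $p(y)$. Then $D(p^{\otimes n}\|q_n)=-nH(p)-\E\log\|\Pi_n\|_2^2+\log d$, and Corollary~\ref{cor_iid} gives
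\begin{align}
\lim_{n\to\infty}\frac1nD(p^{\otimes n}\|q_n)=-H(p)-\inf_kU_k\,.
\end{align}
Each level $k$ is a single-letter lower bound on the relative entropy rate. If all $K_y$ are invertible, its error is $O(\frac{\log k}{k})$.

\appendix
\section*{Appendix}
\section{Proof of Lemma~\ref{lem_potentials}}\label{app_potentials}
The three devices used here are standard, and we follow Benoist and Quint~\cite{BQ16,BQbook}: integrating a logarithm against a stationary measure, passing to an antisymmetric power, and inducing the walk on a subsemigroup of finite index. We need two published results.

\begin{theorem}[Guivarc'h~\cite{Gui90}; see {\cite[Theorem~14.1]{BQbook}}]\label{thm_guiv}
Let $R$ be a finite-dimensional complex Hilbert space and $\mu$ a distribution on $\GL(R)$ with an exponential moment. Assume that the semigroup generated by its support is strongly irreducible and contains a matrix with a simple eigenvalue that exceeds all others in modulus. Then there is a unique $\mu$-stationary probability measure $\nu$ on the projective space of $R$, and for some $\alpha\in(0,1]$
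\begin{align}
\sup_{x\in R,\,\|x\|=1}\int|\langle w,x\rangle|^{-\alpha}\,\nu(\di w)<\infty\,,
\end{align}
where lines are represented by unit vectors $w$.
\end{theorem}

\begin{theorem}[Chevalley~\cite{Che55}]\label{thm_chev}
A tensor product of completely reducible finite-dimensional complex representations of a group is completely reducible.
\end{theorem}

Theorem~\ref{thm_chev} also applies to semigroups of invertible matrices, which have the same invariant subspaces as the groups they generate.

We say that $\Gamma'\leq\Gamma$ has \emph{finite index} if it is the preimage of a subgroup under a homomorphism from $\Gamma$ onto a finite group. A semigroup of invertible matrices acts on any finite orbit of subspaces through a finite group, so the stabilizer of a subspace with finite orbit has finite index. If $\Gamma'$ has finite index, there is a finite set $\Delta\subset\Gamma$ such that
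\begin{align}\label{eq_cosets}
\text{for every }g\in\Gamma\text{ there is }h\in\Delta\text{ with }hg\in\Gamma'\,.
\end{align}
In particular, a subspace with a finite $\Gamma'$-orbit has a finite $\Gamma$-orbit.

\subsection{The strongly irreducible case}\label{app_strong}
Let $A$ be a random element of $\GL(S)$ with an exponential moment, whose support generates a strongly irreducible semigroup $\Gamma$. We construct a potential $\chi$ and a number $\eta$ with
\begin{align}\label{eq_cohom}
\E\,\chi(AY)=\chi(Y)+\eta\quad\text{for all }Y\in S^d\,.
\end{align}
Let $r$ be the least rank of a nonzero element of the semigroup $\overline{\C\Gamma}$, and let $\cZ$ be the set of its elements of rank $r$. By minimality of $r$, the elements of $\cZ$ of norm one form a compact set. Hence the Markov chain $Z\mapsto ZA/\|ZA\|$ on this set has a stationary probability measure $\nu$. We will show that for some $\alpha\in(0,1]$
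\begin{align}\label{eq_negmoment}
\sup_{\|v\|=1}\int\|Zv\|^{-\alpha}\,\nu(\di Z)<\infty\,.
\end{align}

Given this, put $\chi(Y):=\int\log\|ZY\|_2\,\nu(\di Z)$. A matrix $Y$ with $\|Y\|_2=1$ has a column of norm at least $d^{-1/2}$. So $\chi$ is finite on the unit sphere. Since $\log(1+x)\leq x^\alpha/\alpha$, for $Y,Y'$ on the sphere we have
\begin{align}
\chi(Y')-\chi(Y)\leq\int\log\Big(1+\frac{\|Y'-Y\|_2}{\|ZY\|_2}\Big)\nu(\di Z)\leq C\|Y'-Y\|_2^\alpha\,.
\end{align}
The function $\chi$ inherits homogeneity, unitary invariance, and the mean value inequality from the integrand, so it is a potential. Stationarity gives~\eqref{eq_cohom} with $\eta=\int\E\log\|ZA\|\,\nu(\di Z)$.

We turn to~\eqref{eq_negmoment}. For a linear map $M$ on $S$ write $\widehat M:=\wedge^rM^\dagger$. For $Z\in\cZ$ the image of $\widehat Z$ is a line $\omega(Z)$, and $\omega(Zg)=\widehat g\,\omega(Z)$ for $g\in\Gamma$. Let $R$ be the span of these lines. The image of $\nu$ under $\omega$ is stationary for $\widehat A|_R$. We check the hypotheses of Theorem~\ref{thm_guiv}.

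Let $\Gamma'\leq\Gamma$ have finite index. It is irreducible on $S$. Put $\cZ':=\cZ\cap\overline{\C\Gamma'}$. By~\eqref{eq_cosets}, applied along a subsequence, each $Z\in\cZ$ satisfies $hZ\in\cZ'$ for some $h\in\Delta$. As $\omega(hZ)=\omega(Z)$, the lines $\omega(Z)$ with $Z\in\cZ'$ already span $R$. For $Z,Z'\in\cZ'$, irreducibility gives $g\in\Gamma'$ with $ZgZ'\neq0$. This matrix has rank $r$, so
\begin{align}\label{eq_transitive}
\widehat{gZ'}\,\omega(Z)=\omega(Z')\,.
\end{align}
Let $W\subsetneq R$ be invariant under $\widehat{\Gamma'}$, and hence under $\widehat M$ for all $M\in\cZ'$. By~\eqref{eq_transitive}, $W$ contains none of the lines $\omega(M)$, since it would otherwise contain all of them. So $\widehat MW=0$ for all $M\in\cZ'$. By Theorem~\ref{thm_chev}, $R$ is completely reducible under $\widehat{\Gamma'}$. If it were not irreducible, it would be a sum of such subspaces $W$, and every $\widehat M$ would vanish on $R$. This contradicts~\eqref{eq_transitive}. Since $\Gamma'$ was arbitrary, $\widehat\Gamma$ is strongly irreducible on $R$.

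Taking $Z'=Z$ in~\eqref{eq_transitive} gives a rank-one map on $R$ with a nonzero eigenvalue. It is a limit of multiples of elements of $\widehat\Gamma$, so some element of $\widehat\Gamma$ has a simple dominant eigenvalue on $R$. Thus Theorem~\ref{thm_guiv} applies. (Its conclusion is trivial if $\dim R=1$.)

Let $\mathrm{pr}_R$ be the orthogonal projection onto $R$. For $Z\in\cZ$ with $\|Z\|=1$, and unit vectors $w\in\omega(Z)$, $v\in S$, and $u\in\wedge^{r-1}S$, we have
\begin{align}
\|Zv\|\geq\|(\wedge^rZ)(v\wedge u)\|=\|\wedge^rZ\|\,|\langle w,\mathrm{pr}_R(v\wedge u)\rangle|\,.
\end{align}
By compactness $\|\wedge^rZ\|\geq c$. For each $v$, irreducibility gives some $Z\in\cZ$ with $Zv\neq0$, and then $(\wedge^rZ)(v\wedge u)\neq0$ for some $u$. So the continuous function $v\mapsto\max_u\|\mathrm{pr}_R(v\wedge u)\|$ is bounded away from zero on the unit sphere. Hence for each $v$ there is a unit vector $x\in R$ with $\|Zv\|\geq c\,|\langle w,x\rangle|$ for all $Z\in\cZ$ of norm one, where $c$ does not depend on $v$. Theorem~\ref{thm_guiv} now gives~\eqref{eq_negmoment}.

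\subsection{The irreducible case}
Among the subspaces $K\subsetneq V$ with a finite $\Gamma$-orbit choose one of maximal dimension, possibly $K=0$. Let $I$ be its orbit, on which $\Gamma$ acts transitively by permutations. For $a\in I$ let $\pi_a:V\to S_a:=V/a$ be the quotient map. The common kernel of these maps is invariant and proper, hence zero. Each $g\in\Gamma$ induces a map $S_a\to S_{ga}$, again denoted by $g$. This map and its inverse have norm at most $\ee^{\ell(g)}$. By~\eqref{eq_cosets} and the maximality of $K$, the stabilizer $\Gamma_K$ is strongly irreducible on $S_K$.

Let $A_1,A_2,\ldots$ be independent copies of $A$. Let $T_a$ be the first $n\geq1$ with $A_n\cdots A_1a=K$, and put $G_a:=A_{T_a}\cdots A_1$. As a hitting time of a finite irreducible Markov chain, $T_a$ has an exponential tail. By the Cauchy--Schwarz inequality, for small $\tau>0$,
\begin{align}\label{eq_inducedMoment}
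\E\,\ee^{\tau\ell(G_a)}\leq\sum_{n\geq1}\PP(T_a=n)^{1/2}\big(\E\,\ee^{2\tau\ell(A)}\big)^{n/2}<\infty\,.
\end{align}
The permutation of $I$ induced by $g$ is locally constant on the support of $A$. Cutting a word at its returns to $K$ therefore shows that every element of $\Gamma_K$ is a product of elements of the support of $G_K$. So Section~\ref{app_strong} applies to $G_K$ acting on $S_K$, and yields $\chi$ and $\eta$. Put $\lambda':=\eta/\E T_K$ and
\begin{align}
\chi_a(Y):=\E\,\chi(G_aY)-\lambda'\,\E T_a\quad\text{for }Y\in S_a^d\,.
\end{align}
For $Y,Y'$ on the unit sphere and all small $\alpha>0$, we have $|\chi(G_aY)-\chi(G_aY')|\leq C_\alpha\ee^{2\alpha\ell(G_a)}\|Y-Y'\|_2^\alpha$. By~\eqref{eq_inducedMoment}, $\chi_a$ is finite and H\"older continuous on the sphere. It inherits the other properties of a potential from $\chi$.

By~\eqref{eq_cohom} we have $\chi_K=\chi$. Conditioning on the first step then gives $\chi_a(Y)=\E\,\chi_{Aa}(AY)-\lambda'$. Together with the boundedness of $\chi_a-\log\|\cdot\|_2$, this is~\eqref{eq_increments} with $\lambda'$ in place of $\lambda$. If $\pi_aY=0$, both sides of the first equation in~\eqref{eq_increments} equal $-\infty$, and we set $\xi_a=\lambda'$.

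It remains to show that $\lambda'=\lambda$. Fix a surjective $Y\in V^d$ and let $g_n=A_n\cdots A_1$. For each $a$, the sequence $t_{g_na}(g_nY)-t_a(Y)-n\lambda'$ is a martingale with increments bounded in $L^2$, so its $L^1$ norm is $O(\sqrt n)$. Since $\max_at_{g_na}(g_nY)-\log\|g_n\|$ is bounded, we obtain $\E\log\|g_n\|=n\lambda'+O(\sqrt n)$. \qed

\end{document}
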